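# Sharp Convergence Rates for Gaussian Variational Schemes on Bounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational scheme of Actor, Gruber, Cyr, and Trask discretizes a Dirichlet problem with trainable Gaussian radial basis functions (GRBFs), integration over all of $\mathbb R^d$, and a boundary penalty. For Poisson's equation, their error bound is replaced here by one which needs no stability or native-space assumption, and in which the exterior error is multiplied by a second factor that can be made small. With $N$ GRBFs and analytic data, the unmodified scheme attains the $H^1(\Omega)$ error $\exp(-cN^{1/(2d)})$ on every Lipschitz polytope. On domains with analytic boundary it attains $N^{-2/(d-1)}$ up to logarithms, with polynomially conditioned systems. This exponent is shown to be optimal among all GRBF bases for $d=2,3$, and among polynomially conditioned bases for every $d$. In particular, exponential convergence is impossible in general on smooth domains.

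## 1. Introduction

Gaussian bases are attractive for meshfree surrogate models because their means and covariances can be trained and their stiffness matrices on $\mathbb R^d$ have closed forms. Actor, Gruber, Cyr, and Trask [1] keep these closed forms on a bounded domain $\Omega$ by integrating over the whole space and penalizing the boundary values. Their main result [1, Theorem 4.1] assumes stability and bounds the error by an interpolation error on $\Omega$ plus an exterior consistency error. They argue that both terms are exponentially small when the solution belongs to the native space of the Gaussian.

That analysis leaves out trained covariances and solutions with corner singularities. It also applies the weak form to test functions which do not vanish on the boundary, and so omits a flux term. Once this term is restored, one sees that the scheme approximates a function whose gradient jumps across the boundary. The same effect limits fictitious domain methods to order one half on uniform meshes [11]. Known remedies include adaptive finite elements [3] and changes to the formulation [5].

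Several approximation results for free Gaussians are close to this problem. Algebraic rates for isotropic Gaussians appear in [13]. Anisotropic Gaussians match the curvelet rate [4] for planar functions with curved edges [8]. Darrow [7] found the sharp root-exponential rate for piecewise analytic functions on an interval, with applications to special multivariate profiles. For differential equations, [10] treats attainment and descent for Gaussians of fixed width on $\mathbb R^d$, and [17] studies a penalized Gaussian method numerically. None of these works determines the rate of the scheme in [1].

The present work contributes:

- an error bound for arbitrary trial spaces on Lipschitz domains, with an exterior term of product form;
- exponential convergence in a power of $N$ on polytopes of any dimension;
- bases on smooth domains for which the convergence order inside $\Omega$ is twice the order in the energy norm of the scheme;
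- matching lower bounds, with no restriction on means, covariances, coefficients, or penalty when $d=2,3$.

## 2. The results at a glance

Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with boundary $\Gamma$ and open exterior $\Omega^c$. A GRBF is a positive multiple of a Gaussian density with any mean and any positive definite covariance. Write $\|\cdot\|_D$ for the $L^2(D)$ norm, omitting $D=\mathbb R^d$, and put $\langle x\rangle=(1+|x|^2)^{1/2}$. Constants $c,C>0$ may depend on $d$, $\Omega$, and the data.

The problem is $-\Delta u=f$ in $\Omega$ with $u=g$ on $\Gamma$. Assume that $g\in H^1(\Gamma)$ and that $f$ has been extended to $\mathbb R^d$ with $|f|\le C\langle x\rangle^{-d-2}$. For $V_h=\operatorname{span}\{\phi_i\}$ and $\gamma>0$, the scheme of [1] finds $u_h\in V_h$ such that
$$
B_h(u_h,v):=\int_{\mathbb R^d}\nabla u_h\cdot\nabla v+\gamma\int_\Gamma u_hv=\int_{\mathbb R^d}fv+\gamma\int_\Gamma gv\qquad\forall v\in V_h.\tag{2.1}
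$$
Put $\|v\|_\gamma^2=B_h(v,v)$ and $\|v\|_{\gamma,\Omega}^2=\|\nabla v\|_\Omega^2+\gamma\|v\|_\Gamma^2$. Let $\kappa$ be the condition number of the matrix $B_h(\phi_i,\phi_j)$, scaled to have unit diagonal.

Let $U$ equal $u$ in $\Omega$ and solve $-\Delta U=f$ in $\Omega^c$, with $U=g$ on $\Gamma$, $\nabla U\in L^2$, and $U\to0$ at infinity. For $d=2$ the last requirement is one linear condition on the data, and we assume it. It holds if $g=0$ and $f$ is extended by zero. In general it holds after a suitable constant is subtracted from $g$.

The Kelvin transform of $U$ has a bounded Laplacian and a removable singularity at the origin. Hence, for large $|x|$,
$$
|U|+|x|\,|\nabla U|\le C|x|^{-\max(d-2,1)}.\tag{2.2}
$$
By a theorem of Nečas [18, Theorem 4.24], an $H^1$ function on a bounded Lipschitz domain with Laplacian in $L^2$ and trace in $H^1$ has normal derivative in $L^2$. Thus $U$ has a flux jump $\mu\in L^2(\Gamma)$, and
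$$
\int_{\mathbb R^d}\nabla U\cdot\nabla v=\int_{\mathbb R^d}fv+\int_\Gamma\mu v\qquad\forall v\in H^1(\mathbb R^d).\tag{2.3}
$$

The data are called *analytic* if $g$ is real analytic near $\Gamma$, each of $f|_\Omega$ and $f|_{\Omega^c}$ continues analytically across $\Gamma$, and
$$
|\partial^\alpha f(x)|\le C^{|\alpha|+1}|\alpha|!\,\langle x\rangle^{-d-2-|\alpha|}\qquad(x\notin\Gamma).
$$
This covers extension by zero and polynomial multiples of Gaussians. For such data, the results on $\|u-u_h\|_{H^1(\Omega)}$ with at most $N$ GRBFs are as follows. The lower bounds concern $g=0$ and nonzero $f\ge0$ extended by zero.

| Domain | Attained | Lower bound for every basis |
|---|---|---|
| Polytope | $\exp(-cN^{1/(2d)})$ | not addressed |
| Analytic boundary, $d=2,3$ | $N^{-2/(d-1)}\log^CN$ | $N^{-2/(d-1)-\delta}$ for each $\delta>0$ |
| Analytic boundary, any $d$ | the same, with $\kappa\le N^C$ | $N^{-2/(d-1)}\log^{-3/2}(2N\kappa)$ |

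Section 3 provides the approximation tool, and Section 4 derives the error bound. Rates are proved in Section 5 and lower bounds in Section 6. Sections 7 and 8 give examples and conclusions. Two technical proofs are deferred to Appendix A.

## 3. Approximation with Anisotropic Radial Basis Functions

Covariances will be read off from a slowly varying metric in the sense of Hörmander [14, §1.4]. Here this means a continuous family of norms $|\xi|_x=(\xi^\top A(x)\xi)^{1/2}$ for which there is $c_0\in(0,1)$ such that
$$
|y-x|_x\le c_0\quad\Longrightarrow\quad\tfrac12|\xi|_x\le|\xi|_y\le2|\xi|_x .
$$
Put $E(x,s)=\{y:|y-x|_x<s\}$. For a compact set $S$, let
$$
S^*=\bigcup_{x\in S}E(x,c_0),\qquad\mathcal V=\int_{S^*}\sqrt{\det A(x)}\,dx .
$$

Given an integer $L$, call a smooth function $h$ *$(M,a)$-regular* if
$$
|\partial_\xi^kh(x)|\le M(aL)^k|\xi|_x^k\qquad\text{for all }x,\xi\text{ and }0\le k\le L .
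$$
Under products, the constants $M$ multiply and the constants $a$ add.

We use Ehrenpreis cutoffs [14, Theorem 1.4.2]. Given a compact subset of an open set and $L\ge1$, there is a smooth $0\le\chi\le1$, equal to one near the compact set and compactly supported in the open set, with $|\partial^\alpha\chi|\le(CL)^{|\alpha|}$ for $|\alpha|\le L+2$. The constant is independent of $L$. Below, $\chi$ denotes such a cutoff for the balls of radii $1$ and $2$, in $\mathbb R$ or in $\mathbb R^d$.

**Proposition 3.1.** *Let $0<\varepsilon\le\frac12$. Suppose that $\varepsilon^2|\xi|\le|\xi|_x\le\varepsilon^{-2}|\xi|$ on $S$ and that $\mathcal V\le\varepsilon^{-d}$. For each $a$ there are $b,C$, depending only on $a,c_0,d$, with the following property. For every integer $L\ge b\log(1/\varepsilon)$ there are at most $C\mathcal VL^d$ GRBFs $\phi_i$, normalized in $H^1(\mathbb R^d)$, such that:*

1. *for every $(M,a)$-regular $h$ supported in $S$, there are $c_i$ with $\|h-\sum c_i\phi_i\|_{H^1}\le Me^{-L}$ and $\sum|c_i|\le Me^L$;*
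2. *there are $\tilde\phi_i\in C_c^\infty(S^*)$ with $\|\phi_i-\tilde\phi_i\|_{H^1}\le e^{-10L}$.*

*Proof.* See Appendix A.1. ∎

## 4. The error bound for the generalized Galerkin method

Let $V_h$ be any finite-dimensional subspace of $H^1(\mathbb R^d)$. Since $B_h$ is an inner product there, (2.1) is uniquely solvable. Subtracting (2.1) from (2.3) gives
$$
B_h(U-u_h,v)=\int_\Gamma\mu v\qquad\forall v\in V_h.\tag{4.1}
$$
This is the whole-space form of the inconsistency of the penalty method [2].

For $\gamma\ge1$, Friedrichs' inequality gives $\|v\|_{H^1(\Omega)}\le C_\Omega\|v\|_{\gamma,\Omega}$, with $C_\Omega$ depending only on $\Omega$. For a functional $\ell$ on $H^1(\Omega)$, define $z_\ell\in V_h$ by $B_h(z_\ell,v)=\ell(v|_\Omega)$ for all $v\in V_h$. Then $\|z_\ell\|_\gamma\le C_\Omega\|\ell\|$, so
$$
\eta_h:=\sup_{\|\ell\|\le1}\|\nabla z_\ell\|_{\Omega^c}\le C_\Omega .
$$
The number $\eta_h$ measures the exterior response of the scheme to interior loads.

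Now use duality, as in the Aubin–Nitsche argument. Given $v\in V_h$, choose $\ell$ of norm one with $\ell(u_h-v)=\|u_h-v\|_{H^1(\Omega)}$. By (4.1),
$$
\begin{aligned}
\|u_h-v\|_{H^1(\Omega)}&=B_h(U-v,z_\ell)-\int_\Gamma\mu z_\ell\\
&\le C_\Omega\|u-v\|_{\gamma,\Omega}+\eta_h\|\nabla(U-v)\|_{\Omega^c}+C_\Omega\gamma^{-1/2}\|\mu\|_\Gamma .
\end{aligned}
$$

There is also a converse when $g=0$ and $f=0$ in $\Omega^c$, so that $U$ vanishes outside $\Omega$. For $e=U-u_h$, equations (2.3) and (4.1) give
$$
\|e\|_\gamma^2=B_h(e,U)-B_h(e,u_h)=\int_\Omega fe+2\int_\Gamma\mu e .
$$
The triangle and trace inequalities now yield the following.

**Theorem 4.1.** *For every finite-dimensional $V_h\subset H^1(\mathbb R^d)$ and every $\gamma\ge1$,*
$$
\|u-u_h\|_{H^1(\Omega)}\le\inf_{v\in V_h}\Big\{2C_\Omega\|u-v\|_{\gamma,\Omega}+\eta_h\|\nabla(U-v)\|_{\Omega^c}\Big\}+C_\Omega\gamma^{-1/2}\|\mu\|_\Gamma,\tag{4.2}
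$$
*where $\eta_h\le C_\Omega$. If $g=0$ and $f=0$ in $\Omega^c$, then for every $\gamma>0$,*
$$
\|U-u_h\|_\gamma^2\le C\|u-u_h\|_{H^1(\Omega)}.\tag{4.3}
$$

For the data in (4.3), the interior error can therefore be no smaller than a constant times the square of the energy error. Section 5.2 reaches this limit, up to logarithms, by making $\eta_h$ small.

## 5. Convergence Rates for Poisson's Equation

### 5.1. Polytopes

Call $\Omega$ a *polytope* if $\Gamma$ lies in finitely many hyperplanes $\{\ell_j=0\}$. Here $\ell_j$ is affine with unit gradient $n_j$. Convexity is not assumed. Since $\Omega$ is bounded, the $n_j$ span $\mathbb R^d$.

The next lemma is a pointwise form of weighted analytic regularity. See [6] for the theory in dimensions two and three.

**Lemma 5.1.** *Let $\Omega$ be a polytope and let the data be analytic. If $y$ lies on none of the hyperplanes and $|n_j\cdot\xi|\le|\ell_j(y)|$ for all $j$, then $|\partial_\xi^kU(y)|\le C(Ck)^k$ for all $k\ge0$.*

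*Proof.* Call $(w,F)$ a solution on $B=B(x,s)$ if $w\in H^1_{\rm loc}(B)$ vanishes on $\Gamma$, $F$ is bounded, and $-\Delta w=F$ in $B\setminus\Gamma$. Test with nonnegative smooth multiples of $w/\sqrt{w^2+\delta}$ and let $\delta\to0$. This gives $-\Delta|w|\le|F|$ in all of $B$. Thus, on a smaller ball, $|w|$ is bounded by a constant times its $L^2$ mean plus $Cs^2\sup|F|$.

Suppose every hyperplane meeting $B$ is parallel to $\xi$, and $\partial_\xi F$ is bounded off $\Gamma$. Within $B$, translations along $\xi$ preserve $\Omega$, $\Gamma$, and $\Omega^c$. Caccioppoli's inequality for difference quotients then shows that $(\partial_\xi w,\partial_\xi F)$ is also a solution. Combining its sup bound with Caccioppoli's inequality for $w$ gives
$$
\sup_{B(x,s/4)}|\partial_\xi w|\le C\frac{|\xi|}s\Big(\sup_B|w|+s^2\sup_B|F|\Big)+Cs^2\sup_B|\partial_\xi F|.\tag{5.1}
$$

Fix $k\ge1$. Let $\tilde g$ be $g$ times an Ehrenpreis cutoff of order $k$ around $\Gamma$. Put $w=U-\tilde g$ and $F=f+\Delta\tilde g$. The first paragraph and (2.2) show that $U$ is bounded, which settles $k=0$ and gives $|w|\le C$. Also
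$$
|\partial^\alpha F|\le(Ck)^{|\alpha|+2}\langle x\rangle^{-2-|\alpha|}\qquad(|\alpha|\le k).
$$
Since $|\xi|\le C\langle y\rangle$, the function $\tilde g$ obeys the desired bound. It remains to treat $w$.

Order the hyperplanes so that $d_j=|\ell_j(y)|$ is nondecreasing. Let $P_i$ be the orthogonal projection onto $\{n_1,\dots,n_i\}^\perp$, with $P_0=I$. Then $\xi=\sum_i\xi_i$, where $\xi_i=(P_{i-1}-P_i)\xi$, and
$$
|\xi_i|\le C\max_{j\le i}|n_j\cdot\xi|\le Cr_i,\qquad r_i:=\tfrac12\min(d_i,\langle y\rangle).
$$
Every hyperplane meeting $B(y,r_i)$ is parallel to $\xi_{i'}$ for all $i'\ge i$.

Expand $\partial_\xi^k$ into at most $C^k$ products, and order each product so that $i_1\ge\dots\ge i_k$. Let $w_m,F_m$ result from applying the first $m$ derivatives to $w,F$, and put $s_m=r_{i_m}/k$. For $m<k$, let $M_m$ be the supremum of $|w_m|$ on $B(y,s_{m+1}+\dots+s_k)$, and let $M_k=|w_k(y)|$.

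The ball defining $M_{m-1}$ lies in $B(y,r_{i_m})$, where $(w_{m-1},F_{m-1})$ is a solution by induction. Hence (5.1) with $s=s_m$ gives $M_m\le CkM_{m-1}+C(Ck)^m$. It follows that $M_k\le C(Ck)^k$. ∎

**Theorem 5.2.** *Let $\Omega$ be a polytope and let the data be analytic. For each $N$ there are at most $N$ GRBFs and a penalty $\gamma$ such that*
$$
\|u-u_h\|_{H^1(\Omega)}\le C\exp\big(-cN^{1/(2d)}\big).
$$

*Proof.* For small $\varepsilon$, take the regularized Dikin metric
$$
|\xi|_x^2=\sum_j\frac{(n_j\cdot\xi)^2}{(|\ell_j(x)|+\varepsilon)^2},\qquad S=\overline B(0,2/\varepsilon).
$$
It is slowly varying with $c_0=\frac12$, and $|\xi|\le C\langle x\rangle|\xi|_x$. By the Cauchy–Binet formula,
$$
\sqrt{\det A}\le\sum_{|I|=d}|\det(n_j)_{j\in I}|\prod_{j\in I}(|\ell_j|+\varepsilon)^{-1}.
$$
Using $(\ell_j)_{j\in I}$ as coordinates in each nonzero term gives $\mathcal V\le C\log^d(1/\varepsilon)$.

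Let $\theta_\varepsilon$ be $\chi(2x/\varepsilon)$ normalized to have integral one, and let $U_\varepsilon=\theta_\varepsilon*U$. We claim that $U_\varepsilon$ is $(C,C)$-regular, uniformly in $\varepsilon$ and $L$.

Given $|\xi|_x\le1$, write $\xi=\xi'+\xi''$, where $\xi''$ is the projection onto the span of those $n_j$ with $|\ell_j(x)|\le2\varepsilon$. Then $|\xi''|\le C\varepsilon$, and $|n_j\cdot\xi'|\le C|\ell_j(y)|$ for all $j$ and all $y\in B(x,\varepsilon)$. Put the derivatives along $\xi''$ on $\theta_\varepsilon$ and those along $\xi'$ on $U$. Lemma 5.1 proves the claim. Consequently $h=\chi(\varepsilon x)U_\varepsilon$ is $(C,C)$-regular and supported in $S$.

To estimate the smoothing error, let $|y|\le\varepsilon$, $W=U(\cdot+y)-U$, and $Z=W(\cdot-y)-W$. Then $\|Z\|\le\varepsilon\|\nabla W\|$ and $\|\nabla Z\|\le2\|\nabla W\|$. By (2.3) and the trace inequality $\|Z\|_\Gamma^2\le C\|Z\|\,\|Z\|_{H^1}$,
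$$
\|\nabla W\|^2=\int\nabla U\cdot\nabla Z\le C\varepsilon^{1/2}\|\nabla W\|.
$$
Since also $\|W\|\le C\varepsilon$, averaging gives $\|U-U_\varepsilon\|_{H^1}\le C\varepsilon^{1/2}$.

Apply Proposition 3.1 to $h$ with $L=\lceil b\log(1/\varepsilon)\rceil$ and $b\ge1$. Together with (2.2), this gives a combination $v$ of at most $C\log^{2d}(1/\varepsilon)$ GRBFs with
$$
\|\nabla(U-v)\|+\|U-v\|_\Gamma\le CL\varepsilon^{1/2}.
$$
For $\gamma=\varepsilon^{-1/2}$, the bound (4.2) is at most $CL\varepsilon^{1/4}$. Choose $\log(1/\varepsilon)=cN^{1/(2d)}$. ∎

### 5.2. Curved boundaries

**Theorem 5.3.** *Let $\Gamma$ and the data be analytic. For each $N\ge2$ there are at most $N$ GRBFs and a penalty $\gamma$, with $\gamma,\kappa\le N^C$, such that*
$$
\|u-u_h\|_{H^1(\Omega)}\le CN^{-2/(d-1)}\log^CN .
$$

The basis consists of a few wide Gaussians which resolve $u$ and many thin Gaussians placed only outside $\Omega$. This makes both factors of the exterior term in (4.2) small.

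*Proof.* By analytic regularity up to an analytic boundary [19], both $u$ and $U|_{\Omega^c}$ continue analytically across $\Gamma$. Rescaled interior estimates then give
$$
|\partial^\alpha U|\le C^{|\alpha|+1}|\alpha|!\,\langle x\rangle^{-|\alpha|}\quad\text{in }\Omega^c.\tag{5.2}
$$
Let $\rho$ be smooth, equal to the signed distance near $\Gamma$, negative in $\Omega$, positive in $\Omega^c$, and equal to one outside a ball. Let $\varepsilon$ be small, and set $\gamma=\varepsilon^{-2}$.

*Step 1: the wide Gaussians.* Choose affinely independent points $a_1,\dots,a_d$ in a hyperplane which does not meet $\overline\Omega$. Put $G_j=e^{-|x-a_j|^2}$. The map $\Theta=(G_1,\dots,G_d)$ is an analytic diffeomorphism on each side of that hyperplane. Define
$$
Q=\{G_1\cdot(P\circ\Theta):\deg P\le p\}.
$$
This space is spanned by the $\binom{p+d}d$ GRBFs $G_1\Theta^\alpha$.

We need two facts about polynomials. A function analytic near a compact subset of $\mathbb R^d$ is uniformly approximated there at a geometric rate in the degree [21]. On a convex body, Markov's inequality $\|\nabla P\|_\infty\le Cp^2\|P\|_\infty$ holds [22], and by the cone condition it also holds on the Lipschitz domain $\Theta(\Omega)$.

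Thus, for $p=\lceil C\log(1/\varepsilon)\rceil$, some $q_u\in Q$ satisfies $\|u-q_u\|_{C^1(\overline\Omega)}\le\varepsilon^2$. Markov's inequality also bounds the sup norm by $Cp^d$ times the $L^2$ norm. Iterated in Taylor's formula, it extends these bounds to a $p^{-2}$-neighborhood. Hence
$$
\sup_{\rho\le2\varepsilon}|\nabla q|\le p^C\|q\|_\Omega\qquad(q\in Q).\tag{5.3}
$$

Since $\Theta(\Omega)$ contains a cube, the absolute values of the coefficients of $P$ sum to at most $C^p\|q\|_\Omega\le\varepsilon^{-C}\|q\|_\Omega$. The $G_j$ are uniformly bounded on the complex balls $|z-x|\le\langle x\rangle/4$, $x\in\mathbb R^d$. Therefore $q$ satisfies (5.2) with the extra factor $\varepsilon^{-C}\|q\|_\Omega$, and
$$
|q|+|\nabla q|\le\varepsilon^{-C}\|q\|_\Omega\,e^{-|x|^2/2}.\tag{5.4}
$$

*Step 2: the exterior Gaussians.* With $r=|\rho|+\varepsilon$, take
$$
|\xi|_x^2=\frac{(\nabla\rho(x)\cdot\xi)^2}{r(x)^2}+\frac{|\xi|^2}{r(x)\langle x\rangle^2},\qquad S=\{\rho\ge\varepsilon,\ |x|\le2/\varepsilon\}.
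$$
Near $\Gamma$ this is the parabolic scaling of [4, 8]. If $|y-x|_x\le c_0$, Taylor's formula gives
$$
|\rho(y)-\rho(x)|\le Cc_0r(x),\qquad|(\nabla\rho(y)-\nabla\rho(x))\cdot\xi|\le Cc_0r(x)|\xi|_x .
$$
For small $c_0$, the metric is therefore slowly varying and $S^*\subset\Omega^c$. From $\sqrt{\det A}\le Cr^{-(d+1)/2}\langle x\rangle^{-d}$ we get $\mathcal V\le C\varepsilon^{-(d-1)/2}$.

The function $\zeta=1_{\Omega^c}(1-\chi(\rho/\varepsilon))\chi(\varepsilon x)$ is supported in $S$ and is $(C,C)$-regular. Only the composition needs checking. If $\varepsilon\le\rho(x)\le2\varepsilon$ and $|\xi|_x=1$, then $\varphi(t)=\rho(x+t\xi)/\varepsilon$ is holomorphic for $|t|\le1$, with $|\varphi(t)-\varphi(0)|\le C|t|$. The degree $k$ Taylor polynomial of $\chi$ at $\varphi(0)$, evaluated at $\varphi(t)$, is bounded by $e^{CL|t|}$. Cauchy's estimate on $|t|=k/L$ gives the required bound $(CL)^k$.

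By (5.2), $\zeta U$ is $(C,C)$-regular, and $\zeta q$ is $(\varepsilon^{-C}\|q\|_\Omega,C)$-regular. Apply Proposition 3.1 with $L=\lceil b\log(1/\varepsilon)\rceil$, taking $b$ large compared with all exponents $C$ fixed so far.

Next select a subfamily by the maximal volume principle (cf. [12]). Choose an index set $I$ which maximizes
$$
e^{4L|I|}\det\Big(\int\nabla\tilde\phi_i\cdot\nabla\tilde\phi_j\Big)_{i,j\in I},
$$
and let $W=\operatorname{span}\{\tilde\phi_i:i\in I\}$. Compare $I$ with the sets obtained by adding or removing one index. In the norm $\|\nabla\cdot\|$, every $\tilde\phi_j$ lies within $e^{-2L}$ of $W$, and each selected function has distance at least $e^{-2L}$ from the span of the other selected ones. Hence
$$
\max_{i\in I}|c_i|\le e^{2L}\Big\|\nabla\sum_{i\in I}c_i\tilde\phi_i\Big\|,\qquad\inf_{w\in W}\|\nabla(h-w)\|\le3Me^{-L},\tag{5.5}
$$
the second bound holding for every $h$ as in Proposition 3.1.

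*Step 3: the error for $\tilde V=Q\oplus W$.* Let $Y\in Q$ or $Y=U-q_u$. Integration along normals gives
$$
\|\nabla(\chi(\rho/\varepsilon)Y)\|_{\Omega^c}\le CL\Big(\varepsilon^{-1/2}\|Y\|_\Gamma+\varepsilon^{1/2}\sup_{0<\rho<2\varepsilon}|\nabla Y|\Big).
$$
The far part $(1-\chi(\varepsilon x))Y$ is controlled by (2.2) and (5.4). The remaining part $\zeta Y$ is approximated by (5.5). Using (5.3), $\|q\|_\Gamma\le\varepsilon\|q\|_{\gamma,\Omega}$, and $\|U-q_u\|_\Gamma\le C\varepsilon^2$, we obtain
$$
\inf_{w\in W}\|\nabla(q-w)\|_{\Omega^c}\le L^C\varepsilon^{1/2}\|q\|_{\gamma,\Omega},\qquad\inf_{w\in W}\|\nabla(U-q_u-w)\|_{\Omega^c}\le L^C\varepsilon^{1/2}.\tag{5.6}
$$

Write a dual solution in $\tilde V$ as $z_\ell=q+w$. Elements of $W$ vanish on $\overline\Omega$, so $z_\ell$ is $B_h$-orthogonal to $W$. Thus $\|\nabla z_\ell\|_{\Omega^c}$ equals the first infimum in (5.6). Moreover $\|q\|_{\gamma,\Omega}\le\|z_\ell\|_\gamma\le C_\Omega\|\ell\|$. Hence $\eta_h\le L^C\varepsilon^{1/2}$ for this space.

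Apply (4.2) with $v=q_u+w$, where $w$ realizes the second infimum. The discrete solution $\tilde u\in\tilde V$ satisfies
$$
\|u-\tilde u\|_{H^1(\Omega)}\le C\varepsilon+L^C\varepsilon^{1/2}\cdot\varepsilon^{1/2}\le L^C\varepsilon .
$$

*Step 4: restoring the tails.* For $v=q+\sum_Ic_i\tilde\phi_i$, put $\mathcal Jv=q+\sum_Ic_i\phi_i$, and let $V_h=\mathcal J\tilde V$. Since $q=v$ on $\Omega$, (5.4) and (5.5) give $|c_i|\le2e^{3L}\|v\|_\gamma$. Part 2 of Proposition 3.1 then gives $\|\mathcal Jv-v\|_\gamma\le e^{-5L}\|v\|_\gamma$.

Let $\Pi,\tilde\Pi$ be the $B_h$-orthogonal projections onto $V_h,\tilde V$. The identity $\Pi-\tilde\Pi=\Pi(1-\tilde\Pi)-(1-\Pi)\tilde\Pi$ shows that their difference has norm at most $3e^{-5L}$. Both $u_h$ and $\tilde u$ are projections of the discrete solution in $V_h+\tilde V$, whose norm is at most $C\gamma^{1/2}$ by (4.1). Hence $\|u_h-\tilde u\|_\gamma\le\varepsilon$.

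The coefficient bounds above show that each term in the GRBF expansion of $v\in V_h$ has norm at most $\varepsilon^{-C}\|v\|_\gamma$. Therefore $\kappa\le\varepsilon^{-C}$. Finally, $\dim V_h\le C\varepsilon^{-(d-1)/2}L^d$. Choose $\varepsilon=(CN^{-1}\log^dN)^{2/(d-1)}$ for large $N$, and absorb small $N$ into the constants. ∎

## 6. Optimality on Curved Domains

**Theorem 6.1.** *Let $\Gamma$ and the data be analytic, with $g=0$, $f=0$ in $\Omega^c$, $f\ge0$, and $f\not\equiv0$. For every basis of at most $N$ GRBFs and every $\gamma>0$,*
$$
\|u-u_h\|_{H^1(\Omega)}\ge cN^{-2/(d-1)}\log^{-3/2}(2N\kappa).\tag{6.1}
$$
*Moreover, for every $\delta>0$ and regardless of $\kappa$,*
$$
\|u-u_h\|_{H^1(\Omega)}\ge c_\delta\begin{cases}N^{-2-\delta},&d=2,\\ N^{-1-\delta},&d\ge3.\end{cases}\tag{6.2}
$$

The second bound allows arbitrary cancellation between basis functions. It rests on the following estimate, proved in Appendix A.2. For related inequalities with a common width, see [9].

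**Proposition 6.2.** *Fix an integer $J\ge2$, let $D\ge D_0(J)$, and put $r_i=\frac12D^{-i/J}$. Let $v$ be a real linear combination of at most $D$ univariate Gaussians. Suppose that, for each $0\le i\le J$, at most $Dr_i$ of them have their mean in $[-r_i,r_i]$. Then*
$$
|v(z)|\le\exp(D^{2/J})\,\|v\|_{L^\infty(\mathbb R)}\qquad\text{for }z\in\mathbb C,\ |z|\le1/(16D).
$$

*Proof of Theorem 6.1.* Put $e=U-u_h$ and $\mathcal E=\|e\|_{H^1(\Omega)}$. We may assume $\mathcal E\le1$. By (4.3), $\|\nabla e\|^2\le C\mathcal E$ and $\|u_h\|_\gamma\le C$. Hopf's lemma gives $\mu=\partial_nu\le-c$, where $n$ is the outer normal.

Near a point farthest from the origin, $\Gamma$ contains a uniformly convex patch $\Gamma_0$. After a rotation, it is a graph $x_d=\varphi(x')$ over a closed ball $B'$, with $\nabla^2\varphi\le-cI$. In particular, $(y-\tilde y)\cdot n(y)\ge c|y-\tilde y|^2$ for $y,\tilde y\in\Gamma_0$.

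*Proof of (6.1).* Put
$$
K=C_1\log(2N\kappa),\qquad\lambda=C_2KN^{2/(d-1)},\qquad r=\sqrt{K/\lambda}.
$$
The constant $C_2\ge4$ is chosen first, and then $C_1$. For $y\in\Gamma_0$, write $x-y=tn(y)+x_\top$ with $x_\top\perp n(y)$, and define
$$
\psi_y(x)=\exp\Big(i\lambda t-\frac{\lambda^2t^2}{8K}-\frac{\lambda|x_\top|^2}2\Big).
$$
Direct calculation gives
$$
|\psi_y|\le e^{-\lambda|x-y|^2/2},\qquad|\nabla\psi_y|\le C\lambda|\psi_y|^{1/2},\qquad\int|\psi_y|^{1/2}\le C\sqrt K\lambda^{-(d+1)/2}.\tag{6.3}
$$

Rescale $x_\top$ by $\sqrt\lambda$. As $K\to\infty$ with $\lambda\ge4K$, the quantity $\lambda^{(d-1)/2}\int_\Gamma\mu\psi_y$ tends uniformly to
$$
\mu(y)(2\pi)^{(d-1)/2}\prod_j(1+ik_j(y))^{-1/2},
$$
where the $k_j$ are the principal curvatures. By (6.3), $\int f\psi_y$ is of smaller order. For large $C_1$, (2.3) therefore gives
$$
\Big|\int\nabla U\cdot\nabla\psi_y\Big|\ge c\lambda^{-(d-1)/2}.\tag{6.4}
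$$

To a Gaussian with mean $m$, covariance $\Sigma$, and modulation $e^{i\xi_0\cdot x}$, assign the position and frequency ellipsoids
$$
\{(x-m)^\top\Sigma^{-1}(x-m)\le K\},\qquad\{(\xi-\xi_0)^\top\Sigma(\xi-\xi_0)\le K\}.
$$
Each first derivative is an affine polynomial times the Gaussian. By an affine change of variables, at most a fraction $Ce^{-K/4}$ of its $L^2$ norm lies outside the first ellipsoid. The same holds for its Fourier transform and the second ellipsoid.

Call $y$ *bad for $\phi_i$* if both ellipsoids of $\psi_y$ meet the corresponding ellipsoids of $\phi_i$. Otherwise, Cauchy–Schwarz and Plancherel give
$$
\Big|\int\nabla\phi_i\cdot\nabla\psi_y\Big|\le Ce^{-K/4}\|\nabla\phi_i\|\,\|\nabla\psi_y\|.\tag{6.5}
$$

Suppose $y,\tilde y$ are both bad for $\phi_i$, and let $s=|y-\tilde y|$. Pick $x,\tilde x$ in the respective position intersections, and $\xi$ in the frequency intersection for $y$. The ellipsoids of $\phi_i$ give $(x-\tilde x)\cdot\xi\le2K=2\lambda r^2$. Those of $\psi_y$ give
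$$
|t|\le2r^2,\qquad|x_\top|\le r,\qquad|\xi\cdot n(y)-\lambda|\le\lambda/2,\qquad|\xi_\top|\le\lambda r,
$$
and the first two bounds also hold for $\tilde x$ relative to $\tilde y$. Convexity now yields
$$
(x-\tilde x)\cdot\xi\ge\lambda(cs^2-Csr-Cr^2).
$$
Thus $s\le Cr$. The set of points which are bad for some $\phi_i$ has measure at most $CNr^{d-1}$. For large $C_2$ this is at most $|\Gamma_0|/2$.

If $u_h=\sum c_i\phi_i$, then $\sum|c_i|\,\|\nabla\phi_i\|\le\sqrt{N\kappa}\,\|u_h\|_\gamma$. For the remaining $y$ and large $C_1$, (6.5) shows that (6.4) holds with $e$ in place of $U$. By (6.3) and Cauchy–Schwarz,
$$
c\lambda^{-(d-1)}\le\lambda^2\sqrt K\,\lambda^{-(d+1)/2}\int|\nabla e|^2\exp(-\lambda|x-y|^2/4)\,dx .
$$
Integrate over these $y$, using $\int_\Gamma\exp(-\lambda|x-y|^2/4)\,dy\le C\lambda^{-(d-1)/2}$. The result is
$$
\|\nabla(U-u_h)\|^2\ge\frac c{\lambda\sqrt K},\tag{6.6}
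$$
which proves (6.1).

*Proof of (6.2).* Let $G(x)=\exp(-|x|^2)$. Poincaré's inequality on expanding balls gives
$$
\|Ge\|_{H^1(\mathbb R^d)}^2\le C\big(\|\nabla e\|^2+\|e\|_\Omega^2\big)\le C\mathcal E.
$$
On the vertical line over $x'$, each $G\phi_k$ is a univariate Gaussian whose mean $m_k(x')$ is affine in $x'$.

The function $F=\varphi-m_k$ is uniformly concave. Along a ray in $B'$ from its maximum point, parametrized by distance $s$, we have $-F'(s)\ge cs$. Hence $\int_{\{|F|\le r\}}s\,ds\le Cr$. In polar coordinates this gives
$$
|\{x'\in B':|\varphi-m_k|\le r\}|\le\begin{cases}C\sqrt r,&d=2,\\ Cr,&d\ge3.\end{cases}
$$

Take $D=C_JN^2$ if $d=2$ and $D=C_JN$ otherwise, with $C_J$ large. Consider
$$
v(t)=(Gu_h)(x',\varphi(x')+t),\qquad Y(t)=(GU)(x',\varphi(x')+t).
$$
Sum the measure bound over $k$, and apply Chebyshev's inequality at each scale $r_i\ge1/(2D)$. This shows that $v$ satisfies the hypothesis of Proposition 6.2 for at least half of the points $x'\in B'$. By Fubini's theorem, one of these points also has $\|v-Y\|_{H^1(\mathbb R)}^2\le C\mathcal E$. In particular, $\|v\|_\infty\le C$.

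Proposition 6.2 and Cauchy's estimates now apply. On $|t|\le1/(64D)$, the function $v'$ is within $1/D$ of its Taylor polynomial of degree $k=\lceil CD^{2/J}\rceil$. On the same interval, $Y'$ is within $C/D$ of a step function with a jump of size at least $c$ at zero.

The orthonormal Legendre coefficients of $\operatorname{sign}t$ have size comparable to $1/j$ for odd $j$. Its $L^2(-1,1)$ distance from polynomials of degree $k$ is therefore at least $ck^{-1/2}$. After scaling,
$$
C\sqrt{\mathcal E}\ge D^{-1/2}\big(ck^{-1/2}-C/D\big).
$$
Hence $\mathcal E\ge cD^{-1-2/J}$. Taking $J\ge4/\delta$ completes the proof. ∎

**Remark 6.3.** For these data and the bases of Theorem 5.3, (4.3) and (6.6) show that the energy error is $N^{-1/(d-1)}$ up to logarithms. The order inside $\Omega$ is thus exactly twice the order in the energy norm.

## 7. Examples

In both examples, $\Omega$ is the unit ball.

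### 7.1. A solution in the native space

Let $u=(1-|x|^2)e^{-a|x|^2}$, with $a>0$ so small that $f=-\Delta u>0$ on $\overline\Omega$. This function is a combination of the kernel $e^{-a|x|^2}$ and its Laplacian, so it lies in the native space of that kernel.

If $f$ is extended by the same formula, then $\mu=0$. Since $u$ is an $H^1(\mathbb R^d)$ limit of combinations of two centered Gaussians, (4.2) gives arbitrarily small error with $N=2$.

If $f$ is extended by zero, which is the limit of the thin cutoffs described in [1], then (6.2) rules out superalgebraic convergence for all bases and penalties. Native-space regularity of $u$ therefore does not imply exponential convergence of the scheme.

### 7.2. Conditioning in high dimensions

Let $f=2d\cdot1_\Omega$ and $g=0$. With $s=e^{-|x|^2}$, we have $U=F(s)$ for $F(s)=(1+\log s)_+$. Since $F'$ has bounded variation, there is a polynomial $P$ of degree at most $N$ with $P(0)=0$ and $\|F'-P'\|_{(0,1)}\le CN^{-1/2}$. Subtracting a multiple of $s$ of size $O(N^{-1/2})$ makes $P(s)$ vanish on $\Gamma$. Then
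$$
\|U-P(s)\|_\gamma^2=c_d\int_0^1|F'-P'|^2\,s\,\log^{d/2}(1/s)\,ds\le C/N .
$$
By (4.2), the basis $e^{-k|x|^2}$, $1\le k\le N$, with $\gamma=N$ has error at most $CN^{-1/2}$. For $d\ge6$ this beats $N^{-2/(d-1)}$, so the dependence on $\kappa$ cannot be removed from (6.1) in those dimensions.

## 8. Discussion and Conclusions

The accuracy available to a Gaussian variational scheme depends on the flux jump and on the shape of the boundary. Flat faces permit exponential convergence in a power of $N$, even with edge and corner singularities. Curvature imposes an algebraic limit, which is reached by refining only outside the domain.

The theorems assume exact integration in (2.1). They construct good shape parameters and limit what training can achieve, but they do not show that a given optimizer finds those parameters. The constants depend on the dimension. Two questions are left open: whether the exponent $1/(2d)$ is optimal on polytopes, and what the optimal rate is for arbitrarily ill-conditioned bases when $d\ge4$.

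## Appendix A: Deferred Proofs

### A.1. Gaussians adapted to a metric

*Proof of Proposition 3.1.* Take $M=1$ and $s=c_0/100$. Choose a maximal disjoint family $E(x_\nu,s)$ with $x_\nu\in S$. By slow variation and volume comparison, it has at most $C\mathcal V$ members. The sets $E(x_\nu,5s)$ cover $S$, and each $E(x_\nu,10s)$ meets a bounded number of the others.

Let $\psi_\nu$ be affine images of an Ehrenpreis cutoff, equal to one on $E(x_\nu,5s)$ and supported in $E(x_\nu,10s)$. Then
$$
h=\sum_\nu h\,\psi_\nu\prod_{\nu'<\nu}(1-\psi_{\nu'}).
$$
Map $E(x_\nu,10s)$ affinely onto the unit ball. By the product rule and polarization, the corresponding summand becomes a function $h_0$, supported in that ball, with $|\partial^\alpha h_0|\le(a'L)^{|\alpha|}$ for $|\alpha|\le L$. Here $a'$ depends only on $a,c_0,d$.

We deconvolve and then discretize the convolution, a standard approach to Gaussian approximation (cf. [13]). Let $H_t$ be the heat kernel. For a large constant $K$, put
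$$
t=\frac1{KL},\qquad m=\lfloor L/4\rfloor,\qquad\tilde h=\sum_{k<m}\frac{(-t\Delta)^kh_0}{k!}.
$$
The derivative of $H_t*\tilde h$ with respect to the parameter $t$ telescopes. Integrating it gives
$$
\|H_t*\tilde h-h_0\|_{H^1}\le\frac{t^m}{m!}\|\Delta^mh_0\|_{H^1}\le CL(C/K)^m .
$$

For large $K$ and $|\alpha|\le m$,
$$
|\partial^\alpha\tilde h|\le e^{L/4}(a'L)^{|\alpha|},\qquad\|\partial^\alpha H_t\|_{H^1}\le(KL)^C(C\sqrt KL)^{|\alpha|}.
$$
Apply Poisson summation to the compactly supported, $H^1$-valued function $y\mapsto\tilde h(y)H_t(\cdot-y)$. Integrating by parts $m>d$ times in each nonzero mode gives
$$
\Big\|H_t*\tilde h-t^d\sum_{y\in t\mathbb Z^d}\tilde h(y)H_t(\cdot-y)\Big\|_{H^1}\le(KL)^Ce^{L/4}(C/\sqrt K)^m .
$$
Fix $K$ so that the two errors sum to at most $e^{-2L}$ for large $L$.

Only the $O(L^d)$ lattice points in the unit ball occur. After normalization, the absolute values of their coefficients sum to at most $L^Ce^{L/4}$. Cut off each of these Gaussians between the balls of radii $3/2$ and $2$. This changes it by at most $L^Ce^{-cKL}\le e^{-11L}$ if $K$ is large, and the ball of radius $2$ corresponds to $E(x_\nu,20s)\subset S^*$.

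Undoing the affine maps, renormalizing, and summing over $\nu$ costs factors of at most $\varepsilon^{-C}$. These are at most $e^{L/2}$ when $b$ is large. ∎

### A.2. Growth of univariate Gaussian sums

The argument bounds growth by counting sign changes. This principle is familiar for planar harmonic functions [20].

Let $H(t,\tau)=(4\pi\tau)^{-1/2}e^{-t^2/(4\tau)}$ for $\tau>0$, and let $H=0$ otherwise. Given distinct pairs $(m_k,\tau_k)$ with $\tau_k>0$, let
$$
V=\operatorname{span}\{H(t-m_k,\tau_k),\ \partial_tH(t-m_k,\tau_k)\}.
$$
Comparing decay at infinity shows that $n=\dim V$ is twice the number of pairs. For $v\in V$, replace each $\tau_k$ by $\tau_k+\tau$. This defines a solution $w(t,\tau)$ of the heat equation with sources $\alpha_k\delta_{m_k}+\beta_k\delta'_{m_k}$ at the times $-\tau_k$, and $w(\cdot,0)=v$.

Count sign changes on $\mathbb R$, assigning $-1$ to the zero function. As in Kalai, Moitra, and Valiant [15], we follow this count along the flow.

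**(Z)** *Heat flow does not increase the number of sign changes, and each source increases it by at most two.*

The first statement is the variation-diminishing property of the Gaussian [16]. For the second, overwrite the function by suitable constants on two adjacent short intervals at $m_k$. This adds at most two sign changes. As the intervals shrink, the evolved functions converge pointwise to the solution with the source, and the count is lower semicontinuous.

**Lemma A.1.** *Let $T\ge2$. Suppose $h_s=h_{yy}$ on $[-T,T]^2$, with*
$$
h(0,0)=1,\qquad|h(y,s)|\le\exp\Big(-s+\frac{y^2+s^2}{32T}\Big).
$$
*If $h(\cdot,0)$ has $m$ sign changes in $(-T,T)$, then $T\le C(m+1)\log T$.*

*Proof.* We may assume $m\le T$. Interior estimates give $h(y,0)\ge\frac12$ for $|y|\le c$. Let $P$ be the monic polynomial whose roots are the sign changes. At time $T/4$ the heat kernel satisfies $y\,\partial^kH=-\frac T2\partial^{k+1}H-k\,\partial^{k-1}H$. Hence
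$$
P(y)e^{-y^2/T}=\sum_{k\le m}a_k\partial_y^kH(y,T/4),\qquad|a_k|\le T^{C(m+1)}.
$$
Put $\Psi(y,s)=\sum a_k\partial_y^kH(y,T/4-s)$, so that $\Psi_s=-\Psi_{yy}$. For $|y|\le T$ and $0\le s\le T/8$,
$$
|\Psi|+|\Psi_y|\le T^{C(m+1)}e^{-y^2/T}.
$$

Let $\sigma\ge0$ be a standard cutoff, supported in $(-T,T)$ and equal to one on $[-T/2,T/2]$. Then
$$
\frac d{ds}\int\sigma h\Psi\,dy=\int h(\sigma''\Psi+2\sigma'\Psi_y)\,dy .
$$
At $s=0$ the product $h\Psi$ has one sign, and $\int_{-c}^c|P|\ge c_1^{m+1}$ because $P$ is monic. Integrating up to $s=T/8$ gives
$$
c_2^{m+1}\le T^{C(m+1)}e^{T/16}\big(e^{-T/8}+e^{-T/4}\big).
$$
Take logarithms. ∎

**Lemma A.2.** *Suppose no $m_k$ lies in $[-1,1]$. Let $X$ be a set of $n$ real nodes, and let $\Lambda\ge1$ and $\omega\ge2+\log\Lambda$ satisfy*
$$
\|v\|_\infty\le\Lambda\max_X|v|\quad(v\in V),\qquad\#(X\cap[-R,R])\le\omega R\quad(R\ge1).
$$
*Then, with absolute constants:*

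1. *$|v(z)|\le e^{C\omega\log\omega}\|v\|_\infty$ for $v\in V$ and complex $|z|\le\frac18$;*
2. *$\#(X\cap[-R,R])\le C(1+\log\Lambda+R\,\omega\log\omega)$ for all $R>0$.*

*Proof.* Write $X=\{t_1<\dots<t_n\}$. Interpolation on $X$ is unisolvent. Every element of the unit ball of $V$ is therefore a difference of two elements with $1\le(-1)^iv(t_i)\le3$, and it suffices to bound such a $v$. Its heat extension $w$ is smooth on $[-1,1]\times\mathbb R$, and $|w|\le3\Lambda\le e^\omega$ for $\tau\ge0$.

On $|t|<1$, $|\tau|<1/K$, define
$$
\Phi(t,\tau)=\frac K{(1-t^2)(1+K\tau)},\qquad M(K)=\sup|w|e^{-\Phi}.
$$
We claim that $M(K_0)\le1$ for $K_0=C_0\omega\log\omega$, with $C_0$ large.

Suppose not. Since $M(K)$ is continuous and tends to zero, $M(K)=1$ for some $K>K_0$. The supremum is attained at a point $(t_0,\tau_0)$ with $\tau_0<0$, because $\Phi\ge K/2>\omega$ for $\tau\ge0$. Let $\Phi_0\ge K$ be the value of $\Phi$ there, and put
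$$
a=1-t_0^2,\qquad\beta=\Phi_t=\frac{2t_0\Phi_0}a,\qquad\nu^2=\beta^2-\Phi_\tau=\beta^2+a\Phi_0^2\ge\frac{c\Phi_0^2}{a^2}.
$$

With $\Delta t=y/\nu-2\beta s/\nu^2$ and $\Delta\tau=s/\nu^2$, the function
$$
h(y,s)=e^{-\beta\Delta t-\beta^2\Delta\tau}\,\frac{w(t_0+\Delta t,\tau_0+\Delta\tau)}{w(t_0,\tau_0)}
$$
solves $h_s=h_{yy}$. Moreover,
$$
\frac{|\Delta t|}a+\frac{K|\Delta\tau|}{1+K\tau_0}\le C\,\frac{|y|+|s|}{\Phi_0}.
$$
Let $T=\theta\Phi_0$, with $\theta$ a small absolute constant. On $[-T,T]^2$, the bound $|w|\le e^\Phi$ and Taylor's formula for $\Phi$ give
$$
|h|\le\exp\big(-s+C(y^2+s^2)/\Phi_0\big).
$$
Lemma A.1 applies. The number $m$ of sign changes of $w(\cdot,\tau_0)$ in $I=(t_0-T/\nu,\,t_0+T/\nu)$ therefore satisfies
$$
\Phi_0\le C(m+1)\log\Phi_0.\tag{A.1}
$$

To bound $m$ from above, set $w(\cdot,\tau_0)$ to zero on $I$. This removes at least $m-1$ sign changes. Continue the flow to time zero with all remaining sources, and call the result $\tilde v$. By (Z), $\tilde v$ has at most $n-m$ sign changes.

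On the other hand, $I\subset(-1,1)$, $|w(\cdot,\tau_0)|\le e^{2\Phi_0}$ on $I$, and $|\tau_0|<1/K$. For $|t|>R:=1+3\sqrt{\Phi_0/K}$ it follows that
$$
|v(t)-\tilde v(t)|\le e^{2\Phi_0-K(R-1)^2/4}<1 .
$$
So $\tilde v$ has the sign of $v$ at all nodes outside $[-R,R]$, and has at least $n-\omega R-2$ sign changes. Hence $m\le\omega R+2$.

Now (A.1) gives $\sqrt{K\Phi_0}\le C\omega\log\Phi_0$. Since $\Phi_0\ge K$, this implies $K\le C\omega\log K$, which is false for large $C_0$. The claim follows.

In particular, $|w|\le e^{CK_0}$ on $[-\frac34,\frac34]\times[-\frac1{2K_0},0]$. Take a cutoff $\sigma$ supported in $[-\frac34,\frac34]$ and equal to one on $[-\frac12,\frac12]$. Apply Duhamel's formula on this time interval to
$$
(\partial_\tau-\partial_t^2)(\sigma w)=\sigma''w-2\partial_t(\sigma'w).
$$
For complex $|z|\le\frac18$, the initial kernel $H(z-t,\frac1{2K_0})$ is bounded by $e^{CK_0}$. The kernels in the source term are uniformly bounded, because $\operatorname{Re}\big((z-t)^2\big)\ge\frac18$ on the support of $\sigma'$. This proves assertion 1.

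For assertion 2, choose $v$ with $v(t_i)=(-1)^i$. Assertion 1 and the two-constants theorem in the half-discs give
$$
\log|v(z)|\le\log\Lambda+CK_0|\operatorname{Im}z|\qquad(|z|\le\tfrac1{16}).
$$
If $R\le\frac1{80}$ and $[-R,R]$ contains a node, apply Jensen's formula on the disc of radius $4R$ about that node. It bounds the number of zeros in $[-R,R]$ by $C(\log\Lambda+K_0R)$. There is a zero between any two consecutive nodes, so the assertion follows. For $R>\frac1{80}$ it follows from the hypothesis. ∎

*Proof of Proposition 6.2.* Let $V_i$ be the space built as above from those Gaussians with $|m_k|>r_i$, and let $V_{-1}=\{0\}$. Since $Dr_J=\frac12$, no mean lies in $[-r_J,r_J]$, so $v\in V_J$.

Construct nested unisolvent sets $X_i$, starting from $X_{-1}=\emptyset$. At each step, add Fekete points for the subspace of $V_i$ vanishing on $X_{i-1}$. These points maximize the modulus of the interpolation determinant, so their Lagrange functions are bounded by one. The interpolation constants therefore satisfy $1+\Lambda_i\le(2D+1)(1+\Lambda_{i-1})$, and all are at most $\Lambda=(2D+1)^{J+1}$.

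We show by induction that
$$
\#(X_i\cap[-R,R])\le D_iR\quad(R\ge r_i),\qquad D_i:=D^{1+1/J}(\log D)^{2i+2}.
$$
For $i=0$ this follows from $\#X_0\le2D$.

Assume it for $i$, and rescale by $r_i$. For large $D$, Lemma A.2 applies with $\omega=D_ir_i\ge\frac12D^{1/J}$, and $\log\omega\le C\log D$. The set $X_{i+1}$ has at most $2Dr_i$ additional nodes. Hence, for $R\ge r_{i+1}$,
$$
\#(X_{i+1}\cap[-R,R])\le C(1+\log\Lambda+D_iR\log D)+2D^{1+1/J}R\le D_{i+1}R .
$$

Finally, apply assertion 1 of Lemma A.2 to $V_J$ at the scale $r_J=1/(2D)$. Here $\omega=\frac12D^{1/J}(\log D)^{2J+2}$, so $C\omega\log\omega\le D^{2/J}$ once $D\ge D_0(J)$. ∎
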